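# Approximately counting frequent sets on plateaus of the frequency plot

Claude

*Autonomous unpublished manuscript*

**Abstract** The number $N(\sigma)$ of itemsets with relative frequency at least $\sigma$ is in general hard to approximate. We show that, given a bound $K \ge N(\sigma^2)/N(\sigma)$, it can be approximated within $1\pm\varepsilon$ in randomized time polynomial in the input size, $1/\varepsilon$ and $K$, however large $N(\sigma)$ is. If $\sigma^2$ is replaced by any $\tau<\sigma$, the degree of the polynomial is $O(1+\rho)$, where $\rho=\ln(1/\sigma)/\ln(\sigma/\tau)$. Under the randomized exponential time hypothesis this degree is optimal up to a constant factor. Without any assumption on the data, time $M^{\ln\sigma/\ln\tau}$ times a polynomial suffices either to detect that $N(\tau)$ exceeds a budget $M$ or to estimate $N(\sigma)$ up to $\varepsilon\max\{N(\sigma),M\}$. Finally, for fixed thresholds $\tau<\sigma^2$, a bounded ratio $N(\tau)/N(\sigma)$ forces most frequent sets into boundedly many power sets of size $O(N(\sigma))$. This fails for $\tau\ge\sigma^2$.

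**Keywords** Data mining · Frequent itemsets · Approximate counting · Frequency plot · Dependent random choice

## 1 Introduction

A frequent set miner needs a frequency threshold, and a poor choice can make its output astronomically large. It is therefore useful to know the *frequency plot*, which maps each threshold $\sigma$ to the number $N(\sigma)$ of frequent sets, before mining starts. This leads to the following problem.

**Problem 1** (APPROXIMATE #-FREQUENT SETS) Given a dataset of $m$ transactions over $n$ items, a threshold $\sigma$ and an accuracy $\varepsilon$, compute $N(\sigma)$ up to a factor of $1\pm\varepsilon$.

Exact counting is #P-hard [13]. Boley and Grosskreutz [2] showed that, under a standard complexity assumption, approximation is intractable too. They also designed a Markov chain method that is accurate on benchmark data but has no guarantee when it is stopped after polynomially many steps. That method uses only the fact that subsets of frequent sets are frequent. They asked whether a sampling method can profit from the further structure of transactional data [2, Sect. 9.2.4].

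We give such a method, and its cost can be read off the frequency plot itself. For thresholds $0<\tau<\sigma<1$ put

$$\kappa=\frac{N(\tau)}{N(\sigma)},\qquad \rho=\frac{\ln(1/\sigma)}{\ln(\sigma/\tau)},\qquad \gamma=\frac{\ln\sigma}{\ln\tau}<1. \tag{1}$$

We call $\kappa$ the *rise* of the plot between the two thresholds, and we speak of a *plateau* when it is small. For $\tau=\sigma^C$ we have $\rho=1/(C-1)$ and $\gamma=1/C$.

Our main result (Theorem 6) solves Problem 1, given any bound $K\ge\kappa$, in randomized time

$$K\,(16nK/\varepsilon)^{\rho}\cdot\mathrm{poly}(m,n,1/\varepsilon,\rho).$$

The height $N(\sigma)$ of the plot does not appear. For each fixed $C>1$ this is a fully polynomial randomized approximation scheme on all inputs whose rise between $\sigma$ and $\sigma^C$ obeys a given polynomial bound.

Section 2 explains why plateaus matter and discusses earlier work, and Sect. 3 fixes notation. In Sect. 4 we show, under complexity hypotheses, that the exponent must grow linearly with $\rho$ and that the bound $K$ must be supplied. Section 5 proves the main result, and Sect. 6 turns it into an almost uniform sampler. Section 7 removes all assumptions on the data, at a higher cost: up to polynomial factors, we count in time $\kappa N(\sigma)^\gamma$, and we distinguish $N(\sigma)\ge 2M$ from $N(\tau)\le M$ in time $M^\gamma$. Section 8 describes the frequent sets on a plateau that extends below $\sigma^2$. Section 9 concludes.

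## 2 Motivation

### 2.1 Plateaus in frequency plots

The flat stretches that precede the steep parts of a frequency plot were proposed in [2, Sect. 2.2] as the natural places to set a threshold. Moreover, power laws have been reported for the supports of itemsets in real data [7]. If the plot grows no faster than a power law with exponent $\beta$ between $\sigma$ and $\sigma^2$, then $\kappa\le\sigma^{-\beta}$. Our algorithm then needs $O(n\,\sigma^{-2\beta-1}\varepsilon^{-3})$ frequency counts, whatever happens below $\sigma^2$.

A plateau does not make the familiar methods efficient, as the next example shows.

**Example 2** (Two blocks) Let $b\ge 8$ be even, and let the items form two disjoint blocks $B_1,B_2$ of size $b$. The transactions are the $2b$ sets $B_j\setminus\{i\}$ with $i\in B_j$, together with $B_1\cup B_2$. A nonempty $S\subseteq B_j$ lies in $b-|S|+1$ transactions, and a set meeting both blocks lies in one. So the $1/4$-frequent sets are the subsets of one block with at most $b/2$ items, and

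$$2^b\le N(1/4)\le N(1/16)\le 2^{b+1}.$$

Here the rise is at most 2. Listing takes exponential time, even if only the maximal frequent sets are listed. A uniformly drawn set, or a uniformly drawn set of positive support, is frequent with probability at most $2^{1-b}$. The Markov chain of [2] can change blocks only through $\emptyset$, so it mixes exponentially slowly. In contrast, our algorithm uses $O(n\varepsilon^{-3})$ frequency counts.

### 2.2 Related work and objections

We know of three kinds of polynomial guarantee for exponentially large families of frequent sets.

- If a single supporting transaction makes a set frequent, the DNF counting scheme of Karp et al. [16] applies. It also applies whenever a short list of the maximal frequent sets is available.
- The chain of [2] mixes in time polynomial in $n$ and $2^n/N(\sigma)$, by a theorem of Ding and Mossel [9]. Chen and Peres [5] obtain $O(n\log n)$ steps when this ratio is bounded.
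- If the items are exactly independent, the frequent sets are the solutions of a knapsack constraint, and the chain mixes rapidly [18].

None of these covers Example 2. Conversely, our result does not subsume the knapsack case, where the plot can be steep. Van Leeuwen and Ukkonen [20] estimate frequency plots with Knuth's estimator and evaluate it empirically. Clinch et al. [8] balance listing against sampling for general self-reducible problems. For the subsets of an $n$-element set, the direct form of this balance costs about $\min\{N(\sigma),2^n/N(\sigma)\}$, which is again exponential in Example 2.

Our basic experiment, intersecting random transactions, is not new. In combinatorics it is known as dependent random choice [10]. Shah and Meinshausen [19] use it to find interactions of items. Closest to our work, Boley et al. [3] draw a weighted tuple of transactions and then a subset of its intersection, in order to sample itemsets in proportion to powers of their frequency. That distribution can be dominated by infrequent sets. Our contribution is an isoperimetric argument (Lemma 5) that bounds the cost of counting using the plot at just two thresholds. The exponent $\gamma$ of Sect. 7 arises from the same balance as the exponents of locality-sensitive hashing and filtering [6,15].

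One may object that a user who wants to learn the plot does not know its rise. Our estimator is unbiased for every $K$, so even with a wrong guess it is unlikely to overestimate by a large factor. It can, however, underestimate, and Proposition 4 gives evidence that this is unavoidable. Section 7 offers slower algorithms that need no guess.

## 3 Preliminaries

### 3.1 Frequent sets

A *dataset* $\mathcal D$ is a multiset of $m$ subsets of $E=\{1,\dots,n\}$, called *transactions*. The *frequency* $\mathrm{fr}(S)$ of $S\subseteq E$ is the fraction of transactions containing $S$. We write

$$\mathcal F(\sigma)=\{S\subseteq E:\mathrm{fr}(S)\ge\sigma\},\qquad N(\sigma)=|\mathcal F(\sigma)|.$$

This family contains $\emptyset$ and is closed under taking subsets. Throughout, $0<\tau<\sigma<1$ are rational, $N$ abbreviates $N(\sigma)$, and $\kappa,\rho,\gamma$ are as in Eq. (1). The power set of $I$ is $\mathcal P(I)$. Depth-first search lists $\mathcal F(\sigma)\cap\mathcal P(I)$ with at most $n$ frequency counts per listed set.

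Our algorithms assume

$$1/m\le\sigma\le 1-1/m. \tag{2}$$

This loses nothing. Raising a smaller $\sigma$ to $1/m$ preserves $\mathcal F(\sigma)$ and decreases $\rho$ and $\gamma$. For $\sigma>1-1/m$, the family $\mathcal F(\sigma)$ is the power set of the intersection of all transactions.

### 3.2 Probabilistic approximation algorithms

A *BP-algorithm* is a randomized algorithm whose answer is correct with probability at least $3/4$. For $\varepsilon\in(0,1)$, a number is *$\varepsilon$-close* to $N$ if it differs from $N$ by at most $\varepsilon N$. A *randomized approximation scheme* is a BP-algorithm that returns an $\varepsilon$-close number. The median of $O(\log(1/\delta))$ runs fails with probability at most $\delta$. The notation $O^*(\cdot)$ hides a factor polynomial in the input size and $1/\varepsilon$, of degree independent of the thresholds.

The *randomized exponential time hypothesis* states that, for some $\delta>0$, no BP-algorithm decides 3-SAT with $u$ variables in time $O(2^{\delta u})$. By sparsification [14], the same then holds for 3-colorability of graphs with $u$ vertices, with a different $\delta$.

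## 4 Problem complexity

We first determine what can be hoped for. A large $\rho$ corresponds to a narrow plateau, and such a plateau is of limited help even if it is perfectly flat.

**Theorem 3** *Assume the randomized exponential time hypothesis. There are constants $c,\rho_0>0$ such that the following holds for all fixed thresholds $\tau<\sigma$ with $\rho\ge\rho_0$. No BP-algorithm computes a number $1/2$-close to $N(\sigma)$ in time $O((mn)^{c\rho})$ on all datasets with $N(\tau)=N(\sigma)$.*

*Proof* We recall the standard lower bound for cliques (cf. [4]). Split the $u$ vertices of a 3-coloring instance into $k$ groups of almost equal size. Take the proper colorings of the groups as vertices, and join compatible colorings of different groups. This graph has at most $k3^{\lceil u/k\rceil}$ vertices, and its $k$-cliques are the proper 3-colorings. Hence there is a $c_0>0$ such that, if a BP-algorithm decides $k$-CLIQUE on $v$ vertices in time $O(v^y)$ with $y\ge2$, then $y\ge c_0k$.

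Let $k=\lceil\rho\rceil-1\ge 2$. The inequality $k<\rho$ is equivalent to $\sigma^{1/k}<\tau^{1/(k+1)}$. So we can fix a rational $p$ with

$$p^k>\sigma\quad\text{and}\quad p^{k+1}<\tau .$$

Given a graph with $v>k$ vertices, draw vertex sets $V_1,\dots,V_m$, including each vertex in each set independently with probability $p$. By Hoeffding's inequality and a union bound, $m=O(\log v)$ suffices for the following event to have probability at least $0.99$: every set of $k$ vertices lies in at least $\sigma m$ of the $V_j$, and every set of $k+1$ vertices lies in fewer than $\tau m$ of them.

The items are $s=\lceil k\log_2v\rceil+2$ copies of each edge. Transaction $j$ consists of all copies of the edges inside $V_j$. On the above event, both $\mathcal F(\sigma)$ and $\mathcal F(\tau)$ consist of exactly those itemsets whose edges touch at most $k$ vertices.

Put $T=2^{s\binom k2}$. If the graph has a $k$-clique, then $N\ge T$. Otherwise $N\le v^k2^{-s}T\le T/4$. A $1/2$-close number separates these cases.

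Since $mn=O(v^3)$, an algorithm as in the claim, cut off at its time bound, decides $k$-CLIQUE in time $O(v^{\max\{3,3c\rho\}})$. Its success probability is at least $0.74$, which repetition raises to $3/4$. For $c=c_0/4$ and large $\rho$ this is a contradiction. □

Next we ask whether an algorithm can be fast on plateaus without being told that it is on one. In GAP-BICLIQUE one is given a bipartite graph with $b$ vertices on each side and has to distinguish two cases:

- (yes) There is a complete bipartite subgraph with at least $0.48b$ vertices on each side.
- (no) There is none with at least $0.02b$ vertices on each side.

Manurangsi [17] proved this problem NP-hard under the small set expansion hypothesis.

**Proposition 4** *Unless GAP-BICLIQUE has a polynomial time BP-algorithm, no algorithm has both of the following properties.*

1. *On every dataset, with probability at least $3/4$, it returns a number $1/2$-close to $N(1/8)$.*
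2. *On every dataset with $N(1/64)\le2N(1/8)$, with probability at least $3/4$, it does so in polynomial time.*

*Proof* Take the left vertices as items and the neighborhoods of the right vertices as transactions. Add a set $B$ of $\lceil b/4\rceil$ new items and $b$ copies of the transaction $B$. In the yes case, $N(1/8)\ge2^{0.48b}$.

In the no case, a nonempty $1/64$-frequent set of old items lies in at least $b/32$ old transactions, so it has fewer than $0.02b$ items. There are at most $2^{0.15b}$ such sets. Sets containing both old and new items have frequency zero. Thus

$$2^{|B|}\le N(1/8)\le N(1/64)\le2^{|B|+1}.$$

Run the algorithm up to its polynomial time bound, and answer no exactly if it has returned a value of at most $3\cdot2^{|B|}$. For large $b$ this is correct with probability at least $3/4$, by property 1 in the yes case and by property 2 in the no case. □

## 5 Monte Carlo estimation

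### 5.1 Estimator

Fix an integer $t\ge1$. Draw $t$ transactions uniformly and independently, and let $I$ be their intersection. For every $S\subseteq E$,

$$\mathbb P[S\subseteq I]=\mathrm{fr}(S)^t. \tag{3}$$

We compensate for this probability by the weight $w(S)=\mathrm{fr}(S)^{-t}$ for $S\in\mathcal F(\sigma)$, and we set $w(S)=0$ otherwise. Define

$$a(I)=|\mathcal F(\sigma)\cap\mathcal P(I)|,\qquad W(I)=\sum_{S\subseteq I}w(S).$$

Then

$$\mathbb E[W(I)]=N,\qquad 0\le W(I)\le\sigma^{-t}a(I)\le\sigma^{-t}N. \tag{4}$$

A *trial* draws $I$, then draws a uniform subset $U$ of $I$, and returns

$$Z=2^{|I|}\,w(U).$$

Since $\mathbb E[Z\mid I]=W(I)$, we have $\mathbb E[Z]=N$. Algorithm 1 averages independent trials.

---

**Algorithm 1** Counting on a plateau

*Input:* dataset $\mathcal D$, thresholds $\tau<\sigma$, accuracy $\varepsilon$, bound $K$

*Require:* $N(\tau)\le K\,N(\sigma)$

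1. $t\leftarrow$ the least positive integer with $(\sigma/\tau)^t\ge16nK/\varepsilon$
2. $R\leftarrow\lceil64K\sigma^{-t}\varepsilon^{-2}\rceil$
3. perform $R$ independent trials, with results $Z_1,\dots,Z_R$
4. **return** $(Z_1+\dots+Z_R)/R$

---

### 5.2 Thin intersections

The difficulty is that $\mathcal P(I)$ may be exponentially larger than $\mathcal F(\sigma)$. A trial will practically never hit a frequent set inside such an intersection, and the variance of $Z$ can be enormous. We show that on a plateau these intersections contribute very little to the mean, even if they occur often.

Call $I$ *thin* if at most half of its subsets are $\tau$-frequent. By definition,

$$2^{|I|}<2N(\tau)\quad\text{whenever $I$ is not thin.} \tag{5}$$

**Lemma 5** *For every dataset and every $t\ge1$,*

$$\mathbb E\big[a(I)\,\mathbf 1\{I\text{ is thin}\}\big]\le n\,N(\tau)\,\tau^t .$$

*Proof* Call a pair $(S,i)$ an *exit* if $S\in\mathcal F(\tau)$ and $S\cup\{i\}\notin\mathcal F(\tau)$. Say that it *survives* if $S\cup\{i\}\subseteq I$. There are at most $nN(\tau)$ exits. By Eq. (3), each survives with probability less than $\tau^t$. It therefore suffices to show that at least $a(I)$ exits survive whenever $I$ is thin.

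Let $I$ be thin, and put $k=|I|$ and $\mathcal A=\mathcal F(\tau)\cap\mathcal P(I)$. Then $1\le|\mathcal A|\le2^{k-1}$. We use the usual path argument for the edge expansion of the cube $\mathcal P(I)$.

Join each ordered pair of subsets of $I$ by the path that corrects the differing items in increasing order. A directed edge that changes item $i$ determines the start of such a path on the items $\ge i$, and its end on the items $\le i$. So the edge lies on exactly $2^{k-1}$ paths. At least $|\mathcal A|2^{k-1}$ paths lead from $\mathcal A$ to its complement, and each of them uses an edge leaving $\mathcal A$. Hence at least $|\mathcal A|\ge a(I)$ edges leave $\mathcal A$.

As $\mathcal A$ is closed under taking subsets, each of these edges adds an item. It is thus a surviving exit. □

The point of the lemma is the factor $\tau^t$. A frequent set is contained in $I$ with probability at least $\sigma^t$. Inside a thin intersection, however, it can be charged to an exit, and exits survive only with probability below $\tau^t$.

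### 5.3 Performance

**Theorem 6** *If $K\ge N(\tau)/N(\sigma)$, then Algorithm 1 returns a number $\varepsilon$-close to $N(\sigma)$ with probability at least $3/4$. It uses*

$$R\le\left\lceil\frac{64K}{\sigma\varepsilon^2}\left(\frac{16nK}{\varepsilon}\right)^{\rho}\right\rceil$$

*frequency counts and can be run in time $K(16nK/\varepsilon)^\rho\cdot\mathrm{poly}(m,n,1/\varepsilon,\rho)$. For $\tau=\sigma^2$ we have $R=O(nK^2\sigma^{-1}\varepsilon^{-3})$.*

*Proof* Write $Z=Z'+Z''$, where $Z''=Z\cdot\mathbf 1\{I\text{ is thin}\}$. Let $\bar Z'$ and $\bar Z''$ be the corresponding averages over the $R$ trials.

By Eq. (4), Lemma 5 and the choice of $t$,

$$\mathbb E[Z'']=\mathbb E\big[W(I)\mathbf 1\{I\text{ is thin}\}\big]\le nN(\tau)\left(\frac\tau\sigma\right)^t\le\frac{\varepsilon N}{16}. \tag{6}$$

Markov's inequality gives $\bar Z''\le\varepsilon N/2$ with probability at least $7/8$.

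By Eq. (5) we have $0\le Z'\le2KN\sigma^{-t}$. Since $\mathbb E[Z']\le N$, it follows that $\mathbb V[Z']\le2KN^2\sigma^{-t}$. Chebyshev's inequality yields

$$\mathbb P\big[\,|\bar Z'-\mathbb E[Z']|>\varepsilon N/2\,\big]\le\frac{8K\sigma^{-t}}{R\varepsilon^2}\le\frac18 .$$

Also $(1-\varepsilon/16)N\le\mathbb E[Z']\le N$ by Eq. (6). So with probability at least $3/4$,

$$\left(1-\frac{\varepsilon}{16}-\frac\varepsilon2\right)N\le\bar Z'+\bar Z''\le\left(1+\frac\varepsilon2+\frac\varepsilon2\right)N .$$

For the cost, the minimality of $t$ gives

$$\sigma^{-(t-1)}=(\sigma/\tau)^{(t-1)\rho}\le(16nK/\varepsilon)^\rho ,$$

which proves the bound on $R$. We may assume $K\le2^n$. By Eq. (2) we have $1/\sigma\le m$ and $\ln(1/\sigma)\ge1/m$, so $t\le1+\rho m\ln(16nK/\varepsilon)$. A trial takes $t$ intersections and one frequency count. All weights are rationals with common denominator $(m!)^t$, so the arithmetic is polynomial as well. □

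For fixed thresholds and bounded $K$, the running time is a polynomial of degree $\rho+O(1)$. Under the hypothesis of Theorem 3, this degree is optimal up to a constant factor.

## 6 Frequent set sampling

The same trials produce almost uniform frequent sets, which is the task of the Markov chain in [2].

**Proposition 7** *Given $K\ge N(\tau)/N(\sigma)$, one can draw a set whose distribution has total variation distance at most $\varepsilon$ from the uniform distribution on $\mathcal F(\sigma)$, within the time bound of Theorem 6.*

*Proof* Let $t$ be as in Algorithm 1. In the proof of Theorem 6, Markov's inequality also gives $\bar Z''\le N/3$ with probability at least $13/16$. A constant factor more trials give $|\bar Z'-\mathbb E[Z']|\le N/6$ with probability at least $15/16$. Taking a median, we therefore obtain an $\hat N$ that is $1/2$-close to $N$, except with probability $\varepsilon/2$. Suppose it is, and put $B=4K\hat N\sigma^{-t}$. Then

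$$2KN\sigma^{-t}\le B\le6KN\sigma^{-t}.$$

Perform further trials, accepting the drawn set $U$ with probability $\min\{1,Z/B\}$. Infrequent sets are never accepted. For $S\in\mathcal F(\sigma)$, Eq. (3) gives $\mathbb E[Z\,\mathbf 1\{U=S\}]=1$, so one trial draws and accepts $S$ with probability at most $1/B$. Since $Z'\le B$, the total acceptance probability is at least

$$\mathbb E[Z']/B\ge(1-\varepsilon/16)N/B\ge\sigma^t/(7K).$$

The first accepted set thus takes each value with probability at most $1/((1-\varepsilon/16)N)$. Its distance from the uniform distribution is at most $\varepsilon/15$. Giving up after $\lceil7K\sigma^{-t}\ln(4/\varepsilon)\rceil$ trials adds at most $\varepsilon/4$. The three errors sum to less than $\varepsilon$. □

## 7 Hybrid counting

When no bound on the rise is known, large intersections cannot be neglected. We handle them by listing their frequent subsets. The estimate is then reliable on every input, and Lemma 5 bounds the running time instead of the error.

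### 7.1 Listing in large intersections

---

**Algorithm 2** Hybrid estimation

*Input:* dataset $\mathcal D$, threshold $\sigma$, accuracy $\varepsilon$, failure probability $\delta$, integers $t\ge1$ and $\ell\ge0$, scale $M>0$

1. $q\leftarrow\lceil2^\ell/M\rceil$ and $R\leftarrow\lceil2\sigma^{-t}\delta^{-1}\varepsilon^{-2}\rceil$
2. **for** $r=1,\dots,R$, draw an intersection $I$ of $t$ random transactions:
   - **if** $|I|\le\ell$, let $V_r$ be the mean of $2^{|I|}w(U)$ over $q$ independent uniform sets $U\subseteq I$
   - **else** list $\mathcal F(\sigma)\cap\mathcal P(I)$ and let $V_r=W(I)$
3. **return** $\hat N=(V_1+\dots+V_R)/R$

---

The *work* of a run is the number of sets $U$ drawn plus the number of sets listed. For $t\le mn$, the time per unit of work is polynomial in the input size.

**Lemma 8** *For every input, Algorithm 2 satisfies $|\hat N-N|\le\varepsilon\max\{N,M\}$ with probability at least $1-\delta$. For every $\tau<\sigma$ with $N(\tau)\le2^\ell$, its expected work is at most $R\,(q+nN(\tau)\tau^t)$.*

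*Proof* In both branches $\mathbb E[V_r\mid I]=W(I)$, so $\mathbb E[V_r]=N$. By Eq. (4), $\mathbb V[W(I)]\le\sigma^{-t}N^2$. The conditional variance of $V_r$ is zero in the second branch. In the first it is at most

$$2^\ell\sigma^{-t}W(I)/q\le M\sigma^{-t}W(I).$$

Hence $\mathbb V[V_r]\le\sigma^{-t}N(N+M)\le2\sigma^{-t}\max\{N,M\}^2$, and Chebyshev's inequality gives the first claim.

If $N(\tau)\le2^\ell$, then every $I$ with $|I|>\ell$ is thin by Eq. (5). Lemma 5 then bounds the expected number of sets listed per round by $nN(\tau)\tau^t$. □

### 7.2 Predicting an explosion

Suppose a user can afford an output of $M$ sets. Listing needs about $M$ steps to discover that this budget is exceeded. Any slack in the threshold lowers the exponent below one.

**Theorem 9** *There is a BP-algorithm that, given any dataset, thresholds $\tau<\sigma$, an accuracy $\varepsilon$ and an integer $M\ge1$, runs in time $O^*(M^{\gamma})$ and returns one of the following:*

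- *the statement that $N(\tau)>M$;*
- *a number $\hat N$ with $|\hat N-N(\sigma)|\le\varepsilon\max\{N(\sigma),M\}$.*

*Proof* We may assume $M\le2^n$. Let $\ell=\lceil\log_2M\rceil$ and $\delta=1/8$, and let $t$ be the least positive integer with $\tau^t\le1/M$. Then $q\le2$. By Eq. (2), $t\le mn$ and

$$\sigma^{-t}\le m\,(\tau^{-(t-1)})^\gamma\le mM^\gamma .$$

Run Algorithm 2. If its work exceeds $8R(n+2)=O^*(M^\gamma)$, interrupt it and state that $N(\tau)>M$.

If $N(\tau)\le M$, the expected work is at most $R(n+2)$ by Lemma 8. So a false statement is made with probability at most $1/8$. An inaccurate number is returned with probability at most $1/8$ as well. □

With $\varepsilon=1/4$ this distinguishes $N(\sigma)\ge2M$ from $N(\tau)\le M$. For $\tau=\sigma^2$ the time is $O^*(\sqrt M)$.

### 7.3 Counting without a bound on the rise

**Theorem 10** *There is a randomized approximation scheme for $N(\sigma)$ on all datasets that receives only $\mathcal D$, $\sigma$ and $\varepsilon$ and has the following property. For every $\tau<\sigma$, with probability at least $3/4$, it returns an $\varepsilon$-close number within time $O^*(\kappa\,N(\sigma)^\gamma)$.*

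*Proof* Consider the $Q=mn(n+1)^2$ triples with $1\le t\le mn$, $0\le\ell\le n$ and $M\in\{2^{-1},2^0,\dots,2^{n-1}\}$. For each triple, start Algorithm 2 with accuracy $\varepsilon/2$ and $\delta=1/(8Q)$. Interleave the runs step by step, and return the first result that satisfies $\hat N\ge M$ for its own $M$.

With probability at least $7/8$, all runs would meet the error bound of Lemma 8 if completed. Assume this. If a run with $M>N$ is accepted, then $N\ge\hat N-\varepsilon M/2\ge M/2$. So every accepted run has $\max\{N,M\}\le2N$, and its result is $\varepsilon$-close to $N$.

Now fix $\tau$. Consider the run with $N/4<M\le N/2$, with $N(\tau)\le2^\ell<2N(\tau)$, and with the least $t\ge 1$ such that $\tau^t\le1/N$. Its result is at least $N/2\ge M$, so it passes the test. Moreover,

$$q\le9\kappa,\qquad nN(\tau)\tau^t\le n\kappa,\qquad\sigma^{-t}\le mN^\gamma .$$

Its expected work is therefore $O^*(\kappa N^\gamma)$. With probability at least $7/8$, the work is at most eight times its expectation. Interleaving costs only the polynomial factor $Q$. □

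## 8 Structure of plateaus

Algorithm 1 in effect covers most frequent sets by power sets that are not much larger than $\mathcal F(\sigma)$. Covers by power sets were proposed as summaries of frequent set families by Afrati et al. [1]. The number of power sets that Algorithm 1 draws grows with $n$. We now show that a number independent of $n$ and $m$ suffices once the plateau extends below $\sigma^2$.

**Theorem 11** *Let $\tau<\sigma^2$ and $\varepsilon\in(0,1)$. Let $t$ be the least positive integer with $(\sigma^2/\tau)^t\ge2^{11}$, and put $L=2\kappa/(\varepsilon\sigma^t)$. Then at most $L^{501}$ power sets, each of size at most $L^{500}N(\sigma)$, cover all but $\varepsilon N(\sigma)$ members of $\mathcal F(\sigma)$.*

For $\tau\le\sigma^2/2$ we have $t\le11$, so the bounds are polynomial in $\kappa/(\varepsilon\sigma)$. We have not optimized the exponents.

The condition $\tau<\sigma^2$ cannot be relaxed. Let $\sigma n$ be an integer, and take all sets of $\sigma n$ items as transactions. Single items have frequency $\sigma$, and pairs have frequency below $\sigma^2$. For $\sigma^2\le\tau<\sigma$ we therefore get $N(\tau)=N(\sigma)=n+1$. A power set of size $O(n)$ contains only $O(\log n)$ of these sets, so covering half of them takes $\Omega(n/\log n)$ such power sets.

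Theorem 11 resembles Freiman's theorem on sets with small doubling, with unions in place of sums and power sets in place of progressions. Gishboliner et al. [12] prove a result in this spirit for set families, with doubling measured by linear dimension.

Call two sets *compatible* if their union is $\tau$-frequent. The first step of our proof is a standard use of dependent random choice [10].

**Lemma 12** *With $t$ as in Theorem 11, every nonempty $\mathcal A_0\subseteq\mathcal F(\sigma)$ has a subfamily $\mathcal A$ with $|\mathcal A|\ge\sigma^t|\mathcal A_0|/2$ in which each member is compatible with at least $15|\mathcal A|/16$ members.*

*Proof* Let $\mathcal A_I=\mathcal A_0\cap\mathcal P(I)$, and let $b(I)$ count the incompatible ordered pairs in $\mathcal A_I$. By Eq. (3),

$$\mathbb E\big[|\mathcal A_I|^2\big]\ge\big(\mathbb E|\mathcal A_I|\big)^2\ge\sigma^{2t}|\mathcal A_0|^2,\qquad\mathbb E[b(I)]\le\tau^t|\mathcal A_0|^2\le2^{-11}\sigma^{2t}|\mathcal A_0|^2 .$$

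So some $I$ satisfies $|\mathcal A_I|^2-2^{10}b(I)\ge\sigma^{2t}|\mathcal A_0|^2/2$. For this $I$ we have $|\mathcal A_I|\ge\sigma^t|\mathcal A_0|/\sqrt2$ and $b(I)\le2^{-10}|\mathcal A_I|^2$.

At most $|\mathcal A_I|/32$ members have more than $|\mathcal A_I|/32$ incompatible partners. Deleting them leaves a family $\mathcal A$ with $|\mathcal A|\ge31|\mathcal A_I|/32$, in which each member has at most $|\mathcal A|/31$ incompatible partners. □

The second step reveals a random set one item at a time, as in Gilmer's work on union-closed families [11]. We use the chain rule for relative entropy. We also use Pinsker's inequality, by which the relative entropy between Bernoulli distributions with means $r$ and $p$ is at least $2(r-p)^2$ nats.

**Lemma 13** *Let $L\ge2$, and let $\mathcal A\subseteq\mathcal F(\tau)$ satisfy $N(\tau)\le L|\mathcal A|$. Suppose that each member of $\mathcal A$ is compatible with at least $15|\mathcal A|/16$ members. Then some power set of size at most $L^{500}|\mathcal A|$ contains at least $L^{-500}|\mathcal A|$ members of $\mathcal A$.*

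*Proof* Let $Y$ be uniform on $\mathcal A$, and let $X$ be uniform among the members compatible with $Y$. Write $Y_{<i}=Y\cap\{1,\dots,i-1\}$ and

$$p_i=\mathbb P[i\in Y\mid Y_{<i}],\qquad r_i=\mathbb P[i\in Y\mid X,Y_{<i}].$$

The mutual information of $X$ and $Y$ is $H(X)-H(X\mid Y)\le\ln(16/15)\le\ln L$. The chain rule and Pinsker's inequality give

$$2\,\mathbb E\sum_{i\in E}(r_i-p_i)^2\le\ln L. \tag{7}$$

For $x\in\mathcal A$, let $\mathcal G_x\subseteq\mathcal F(\tau)$ be the family of all subsets of $E$ that are compatible with $x$. Given $X=x$, the set $Y$ lies in $\mathcal G_x$. Averaged over $X$, the relative entropy of its conditional distribution with respect to the uniform distribution on $\mathcal G_X$ is

$$\mathbb E\ln|\mathcal G_X|-H(Y\mid X)\le\ln N(\tau)-\ln|\mathcal A|+\ln(16/15)\le2\ln L .$$

Membership in $\mathcal G_x$ does not depend on the items of $x$. Under the uniform distribution on $\mathcal G_x$, each $i\in x$ therefore has probability $1/2$ given the earlier items. Hence

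$$2\,\mathbb E\sum_{i\in X}(r_i-1/2)^2\le2\ln L. \tag{8}$$

Equations (7) and (8) together give $\mathbb E\sum_{i\in X}(p_i-1/2)^2\le3\ln L$. Each compatible pair has probability at least $|\mathcal A|^{-2}$ under the law of $(X,Y)$, and $p_i$ is a function of $Y$. So, for $X'$ uniform on $\mathcal A$ and independent of $Y$,

$$\mathbb E\Big[\mathbf 1\{X',Y\text{ compatible}\}\sum_{i\in X'}(p_i-1/2)^2\Big]\le3\ln L. \tag{9}$$

Let $J$ be the set of items that occur in at least $1/8$ of the members of $\mathcal A$. We draw three conclusions.

*The set $J$ is not too large.* Fix $i\in J$ and a value of $Y$. With probability at least $1/8-1/16$, the set $X'$ contains $i$ and is compatible with $Y$. Thus Eq. (9) gives $\sum_{i\in J}\mathbb E(p_i-1/2)^2\le48\ln L$. The binary entropy in bits satisfies $h(p)\ge1-4(p-1/2)^2$, so

$$\log_2|\mathcal A|=\sum_{i\in E}\mathbb E\,h(p_i)\ge|J|-192\ln L. \tag{10}$$

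*Many members have few items outside $J$.* For $i\notin J$ we have $\mathbb E[p_i]<1/8$, so $p_i<1/4$ with probability at least $1/2$. For each value of $X'$, with probability at least $7/16$ the set $Y$ is compatible with $X'$ and has $p_i<1/4$. Thus Eq. (9) gives

$$\tfrac{7}{256}\,\mathbb E|X'\setminus J|\le3\ln L,$$

and so $\mathbb E|X'\setminus J|\le111\ln L$. Put $d=222\ln L$. By Markov's inequality, the family $\mathcal A^*=\{S\in\mathcal A:|S\setminus J|\le d\}$ has at least $|\mathcal A|/2$ members.

*Many members agree outside $J$.* Call $S\setminus J$ the remainder of $S$. Let $T_0$ be the most common remainder in $\mathcal A^*$, and say that it occurs $\theta|\mathcal A|$ times. Each $S\in\mathcal A^*$ is compatible with at least $7|\mathcal A|/16$ members of $\mathcal A^*$. These have at least $7/(16\theta)$ different remainders $T$, and each of them gives $S\cup T\in\mathcal F(\tau)$.

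A given union arises from at most $9^d$ pairs $(S,T)$. Indeed, it determines $S\cap J$, and each of its at most $2d$ items outside $J$ belongs to $S$ only, to $T$ only, or to both. Consequently,

$$\frac{|\mathcal A|}{2}\cdot\frac{7}{16\theta}\le9^dN(\tau)\le9^dL|\mathcal A| .$$

Since $9^d\le L^{488}$ and $32/7\le L^3$, we obtain $\theta\ge L^{-492}$.

The power set of $J\cup T_0$ contains at least $\theta|\mathcal A|$ members of $\mathcal A$. By Eq. (10), its size is at most $2^{414\ln L}|\mathcal A|\le L^{287}|\mathcal A|$. □

*Proof of Theorem 11* We choose the power sets one at a time. Suppose that more than $\varepsilon N$ frequent sets are still uncovered. Lemma 12 yields a family $\mathcal A$ of uncovered sets with

$$|\mathcal A|\ge\varepsilon\sigma^tN/2=N(\tau)/L .$$

Lemma 13 then yields a power set of size at most $L^{500}N$ that covers at least $L^{-501}N$ new frequent sets. This can happen at most $L^{501}$ times. □

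## 9 Conclusion

### 9.1 Summary and discussion

The cost of approximately counting frequent sets can be bounded by how much the frequency plot rises below the threshold, regardless of its height. Given a bound on the rise between $\sigma$ and $\sigma^C$, for a fixed $C>1$, both counting and almost uniform sampling take time polynomial in that bound, the input size and $1/\varepsilon$. Under the randomized exponential time hypothesis, the degree of the polynomial has the best possible order as $C$ approaches one. On arbitrary data, the same lemma detects an explosion of size $M$ in time $O^*(M^{1/C})$, provided the threshold may slip from $\sigma$ to $\sigma^C$.

Three limitations should be kept in mind. On steep parts of a plot our bounds can be worse than listing. The polynomial algorithm needs a bound on the rise, which Proposition 4 suggests it cannot verify. Finally, our results are theoretical, and we have not measured the rise or the running times on benchmark data.

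### 9.2 Directions for future research

#### 9.2.1 Exact exponents

Theorems 3 and 6 leave a constant factor between the lower and the upper exponent. We have no matching lower bound for the exponent $\gamma$ of Theorem 9.

#### 9.2.2 Scaling in the number of items

Our proof of Theorem 11 does not construct the cover efficiently. An algorithmic version could lead to counting in time linear in the size of the data, for fixed $\tau<\sigma^2$ and bounded rise.

#### 9.2.3 Other pattern classes

Our analysis uses two properties of the patterns shared by $t$ transactions: they are easy to count and sample, and they form a graph with good expansion. It would be interesting to know which classes of sequences or graphs have usable substitutes for these properties.

## References

1. Afrati F, Gionis A, Mannila H (2004) Approximating a collection of frequent sets. In: Proc. KDD
2. Boley M, Grosskreutz H (2009) Approximating the number of frequent sets in dense data. Knowl Inf Syst 21(1):65–89
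3. Boley M, Lucchese C, Paurat D, Gärtner T (2011) Direct local pattern sampling by efficient two-step random procedures. In: Proc. KDD
4. Chen J, Huang X, Kanj IA, Xia G (2006) Strong computational lower bounds via parameterized complexity. J Comput Syst Sci 72(8)
5. Chen Y, with an appendix by Peres Y (2026) Mixing time under monotone censoring. arXiv:2609.16515
6. Christiani T, Pagh R (2017) Set similarity search beyond MinHash. In: Proc. STOC
7. Chuang KT, Huang JL, Chen MS (2006) On exploring the power-law relationship in the itemset support distribution. In: Proc. EDBT
8. Clinch K, Gaspers S, Mackenzie S, Wang Q (2026) Faster exponential-time approximate counting via bounded self-reductions. arXiv:2607.06393
9. Ding J, Mossel E (2014) Mixing under monotone censoring. Electron Commun Probab 19
10. Fox J, Sudakov B (2011) Dependent random choice. Random Struct Algorithms 38(1–2)
11. Gilmer J (2022) A constant lower bound for the union-closed sets conjecture. arXiv:2211.09055
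12. Gishboliner L, Sudakov B, Tomon I (2021) Small doubling, atomic structure and ℓ-divisible set families. arXiv:2103.16479
13. Gunopulos D, Khardon R, Mannila H, Saluja S, Toivonen H, Sharma RS (2003) Discovering all most specific sentences. ACM Trans Database Syst 28(2)
14. Impagliazzo R, Paturi R, Zane F (2001) Which problems have strongly exponential complexity? J Comput Syst Sci 63(4)
15. Indyk P, Motwani R (1998) Approximate nearest neighbors: towards removing the curse of dimensionality. In: Proc. STOC
16. Karp RM, Luby M, Madras N (1989) Monte-Carlo approximation algorithms for enumeration problems. J Algorithms 10(3)
17. Manurangsi P (2018) Inapproximability of maximum biclique problems, minimum k-cut and densest at-least-k-subgraph from the small set expansion hypothesis. Algorithms 11(1):10
18. Morris B, Sinclair A (2004) Random walks on truncated cubes and sampling 0-1 knapsack solutions. SIAM J Comput 34(1)
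19. Shah RD, Meinshausen N (2014) Random intersection trees. J Mach Learn Res 15
20. van Leeuwen M, Ukkonen A (2014) Fast estimation of the pattern frequency spectrum. In: Proc. ECML PKDD
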